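# Higher order convergence rates for iteratively regularized Gauss–Newton methods in Banach spaces under a Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the rate theorem of Kaltenbacher and Hofmann for the iteratively regularized Gauss–Newton method (IRGNM) from source conditions of order $\nu\le1$ to higher orders. Our upper bounds assume a Lipschitz-type condition on the derivative, a sufficiently small source element, and a solution interior to a closed convex domain. If the preimage space $X$ is $s$-smooth, the data space $Y$ is $\sigma$-smooth, and penalty and misfit are norm powers of degree at least $s$ and $\sigma$, the unmodified method attains Bregman rates from $o(\delta)$ for $\nu=1$ to $O(\delta^{s\sigma/(s+\sigma-1)})$ for $\nu=2$. If moreover $X$ is 2-convex and $Y$ is 2-smooth and $q$-convex, a corrected method attains the norm rate $O(\delta^{\kappa(\nu)})$ for every $\nu>1$, where $\kappa$ is explicit and strictly increasing. In this setting an *a posteriori* rule gives the same rate from an upper bound for $\nu$. For $X=\ell^P$, $Y=\ell^R$, $1<P<2<R<\infty$, and each $\nu>1$, we construct a linear operator for which no method achieves a better exponent.

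## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and $F:\mathcal D(F)\subseteq X\to Y$. We want to recover a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1}$$

from data $y^\delta$ with known noise level $\delta>0$,

$$\|y^\delta-y\|\le\delta. \tag{2}$$

Throughout, $X$ is $s$-smooth and $Y$ is $\sigma$-smooth, that is, their moduli of smoothness have power types $s,\sigma\in(1,2]$. In particular, both spaces are reflexive. The domain $\mathcal D(F)$ is closed and convex. It contains an initial guess $x_0$ and the closed ball of radius $\rho\in(0,1]$ around $x^\dagger$. The operator $F$ is Gâteaux differentiable on $\mathcal D(F)$, and $T:=F'(x^\dagger)$.

Kaltenbacher and Hofmann [11, theorem 1] proved the Bregman rate $O(\delta^{2\nu/(\nu+1)})$ for the IRGNM under variational source conditions of order $\nu\le1$. For $\nu=1$ a Lipschitz condition and a small source element suffice. They left the range $\nu\in(1,2]$ open [11, section 6]. Later work treats general misfit functionals [6], convex penalties and further stopping rules [9], Lipschitz-type conditions [21] and Halley's method [10]. To our knowledge, the rate theory for these Newton methods in Banach spaces ends at the Bregman rate $O(\delta)$. In Hilbert spaces, spectral theory gives higher orders [2, 7, 8].

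For minimizers of Tikhonov functionals in Banach spaces, orders up to two are covered by [4, 5, 14, 15, 17]. The highest order we know of in general Banach spaces is due to Sprung and Hohage [19]. They analyse Bregman iteration for linear equations under a third order condition, which differs from ours, and reach all orders for quadratic regularization in Hilbert spaces.

We prove the following results. All upper bounds need a Lipschitz condition and a small source element.

- Theorem 1 treats the range $1\le\nu\le2$ for the unmodified IRGNM (3) below, with $p\ge s$ and $r\ge\sigma$.
- Theorem 2 treats every order $\nu>1$, provided that $X$ is 2-convex and $Y$ is 2-smooth and $q$-convex. For $\nu>2$ the Newton step is corrected by finitely many further Tikhonov problems with the same linear operator.
- Theorem 3 gives *a posteriori* versions in norm, for $p$-convex $X$.
- Theorem 4 shows that the exponent in theorem 2 is optimal, in the worst case over operators, for $X=\ell^P$ and $Y=\ell^R$ with $P<2<R$.

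With $p,r\in(1,\infty)$ and $T_k=F'(x_k)$, the IRGNM reads

$$x_{k+1}\in\operatorname*{argmin}_{x\in\mathcal D(F)}\ \frac1r\|T_k(x-x_k)+F(x_k)-y^\delta\|^r+\frac{\alpha_k}p\|x-x_0\|^p. \tag{3}$$

Here and below, minimizers exist by reflexivity, since the functionals are convex, continuous and coercive. Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$, and put

$$\Delta_p(v,u)=\tfrac1p\|v\|^p-\tfrac1p\|u\|^p-\langle J_pu,v-u\rangle,\qquad D(x)=\Delta_p(x-x_0,x^\dagger-x_0).$$

Thus the subgradient is taken at the solution, as in the estimate [11, (34)].

We use two consequences of the Xu–Roach inequalities [22], see also [18, chapter 2]. In an $s$-smooth space and for $p\ge s$, there is $c_1\ge1$ with

$$\Delta_p(v,u)\le c_1\|v-u\|^s\qquad(\|u\|,\|v\|\le2). \tag{4}$$

In a smooth $q$-convex space and for $p\le q$, there is $c_2>0$ with

$$\Delta_p(v,u)\ge c_2\|v-u\|^q\qquad(\|u\|,\|v\|\le2). \tag{5}$$

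By homogeneity, (4) holds for all $u,v$ if $p=s$, and so does (5) if $p=q$. We take common constants for $X$ and $Y$.

## 2. Iterated source conditions and variational inequalities

The benchmark condition of [11], of order one, is $J_p(x^\dagger-x_0)=T^*w$. The second order condition of [14, 15] asks that the image of $w$ under the duality mapping of $Y^*$ lie in the range of $T$. We continue this alternation under the assumption

$$X\text{ is 2-convex and }s\text{-smooth},\qquad Y\text{ is 2-smooth and }q\text{-convex}. \tag{6}$$

Examples are $X=L^P$ and $Y=L^R$ with $1<P\le2\le R<\infty$, where $s=P$ and $q=R$.

Write $J=J_2$ in every space. The mappings $J:Y\to Y^*$ and $J:Y^*\to Y$ are inverse to each other. Put

$$Z_j=X,\quad S_j=T^*\quad(j\text{ even}),\qquad Z_j=Y^*,\quad S_j=T\quad(j\text{ odd}),$$

so that $S_j:Z_{j+1}\to Z_j^*$.

**Definition.** Let $\nu=n+\mu$ with an integer $n\ge0$ and $\mu\in(0,1]$. We say that $x^\dagger$ satisfies $\mathrm S(\nu,\beta)$ if there are $u_j\in Z_j$, $0\le j\le n$, with $u_0=x^\dagger-x_0$ and

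$$Ju_j=S_ju_{j+1}\qquad(0\le j<n), \tag{7}$$

$$|\langle Ju_n,h\rangle|\le\beta\|h\|^{1-\mu}\|S_n^*h\|^\mu\qquad(h\in Z_n). \tag{8}$$

For $n=0$ this is a norm version of [11, (9)]. A variational inequality was imposed on the first source element by Grasmair [4]. The pattern of range conditions followed by one such inequality is that of the Hilbert space hierarchy in [19, definition 3.1].

A standard separation argument turns (8) into an approximate source condition.

**Proposition 1.** *Let $S:E\to H$ be a bounded linear operator between reflexive spaces, let $\mu\in(0,1]$, and let $\xi\in H$ satisfy $|\langle h,\xi\rangle|\le\beta\|h\|^{1-\mu}\|S^*h\|^\mu$ for all $h\in H^*$. Then for every $\lambda>0$ there is $u\in E$ with*

$$\|u\|\le\beta\lambda^{\mu-1},\qquad\|\xi-Su\|\le\beta\lambda^\mu.$$

**Proof.** We have

$$\|h\|^{1-\mu}\|S^*h\|^\mu=(\lambda^\mu\|h\|)^{1-\mu}(\lambda^{\mu-1}\|S^*h\|)^\mu\le\lambda^\mu\|h\|+\lambda^{\mu-1}\|S^*h\|.$$

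After multiplication by $\beta$, the right-hand side is the support function of $\beta\lambda^\mu B_H+\beta\lambda^{\mu-1}S(B_E)$, where $B_H$ and $B_E$ are the closed unit balls. This set is convex and weakly compact, so it contains $\xi$ by the separation theorem. □

To describe the rates, put $\theta_j=2-2/s$ for even $j$ and $\theta_j=2/q$ for odd $j$. Then $\theta_j\in(0,1]$. Define

$$e_{n+1}=\mu-1,\qquad e_n=\mu,\qquad\theta_{j-1}e_{j-1}=2e_j-e_{j+1}\quad(j=n,\dots,1). \tag{9}$$

Downward induction gives $e_j>0$ and $e_j\ge e_{j+1}+1$ for $j\le n$. We set

$$\kappa(\nu)=\frac{e_0}{2e_0-e_1}.$$

The quotients $\kappa_j=e_j/(2e_j-e_{j+1})$ satisfy

$$\kappa_n=\frac\mu{1+\mu},\qquad\kappa_{j-1}=\frac1{2-\theta_{j-1}\kappa_j},\qquad\kappa(\nu)=\kappa_0, \tag{10}$$

so $\kappa(\nu)$ is a finite continued fraction.

**Remark 1.** (a) Each map $t\mapsto1/(2-\theta_jt)$ sends $[0,1]$ into itself, is strictly increasing and 1-Lipschitz there, and equals $1/2$ at zero. Hence $\kappa$ is strictly increasing and 1-Lipschitz on $(0,\infty)$. We have $\kappa(1)=1/2$ and $\kappa(2)=s/(s+1)$. If $s=q=2$, then $\kappa(\nu)=\nu/(\nu+1)$. Otherwise

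$$\sup_\nu\kappa(\nu)\le\Big(2-\frac{\theta_0}{2-\theta_1}\Big)^{-1}<1.$$

(b) In Hilbert spaces, $x^\dagger-x_0=(T^*T)^{\nu/2}w$ implies $\mathrm S(\nu,\|w\|)$, by polar decomposition and the interpolation inequality. Under (6), $x^\dagger-x_0=(J^{-1}T^*JT)^mw$ implies $\mathrm S(2m,\|w\|)$. The mapping $J^{-1}T^*J$ is a familiar substitute for the Hilbert space adjoint, see for instance [13].

(c) Let $M\ge\max\{1,\|T\|\}$. Taking $h=u_n$ in (8) and using (7) gives $\|u_j\|\le\beta M^{\nu-j}$. Together with $\|S_j^*h\|\le M\|h\|$, this shows that $\mathrm S(\nu,\beta)$ implies $\mathrm S(\nu',\beta M^{\nu-\nu'})$ for $0<\nu'<\nu$.

## 3. Convergence rates with *a priori* parameter choice

Both theorems of this section compare a minimizer with a point slightly displaced from the solution. This device comes from the analysis of Tikhonov regularization, see [14, 15] and [19, lemma 2.4]. We need a version that allows a defect $\xi$ in the source condition and also controls the scaled residual.

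**Lemma 1.** *Let $A:X\to Y$ be bounded and linear, $\tilde y\in Y$ and $t>0$. Put*

$$z(v)=\frac{\tilde y-Av}t,\qquad G(v)=\frac1p\|v\|^p+\frac tr\|z(v)\|^r.$$

*Let $u\in X$, $z^\dagger\in Y$ and $\xi=J_pu-A^*J_rz^\dagger$. If $G(v)\le G(\bar v)$, then*

$$\Delta_p(v,u)+t\Delta_r(z(v),z^\dagger)\le\Delta_p(\bar v,u)+t\Delta_r(z(\bar v),z^\dagger)+\langle\xi,\bar v-v\rangle.$$

**Proof.** By the definition of the Bregman distance, $G(v)-\Delta_p(v,u)-t\Delta_r(z(v),z^\dagger)-\langle\xi,v\rangle$ does not depend on $v$. □

For the method (3) we use the Lipschitz condition of [11]. With $\mathcal B=\{x\in\mathcal D(F):D(x)\le\rho\}$, it reads

$$\|(F'(x)-T)(\tilde x-x^\dagger)\|\le L\,D(x)^{1/2}D(\tilde x)^{1/2}\qquad(x,\tilde x\in\mathcal B). \tag{11}$$

We write the benchmark condition as

$$J_p(x^\dagger-x_0)=T^*J_rz^\dagger,\qquad z^\dagger\in\overline{\mathcal R(T)}. \tag{12}$$

This form is no restriction. If $J_p(x^\dagger-x_0)=T^*w$, let $z^\dagger$ minimize $\frac1r\|z\|^r-\langle w,z\rangle$ over $\overline{\mathcal R(T)}$. Then $J_rz^\dagger-w$ vanishes on $\overline{\mathcal R(T)}$, so (12) holds and $\|z^\dagger\|^{r-1}\le\|w\|$.

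The parameters are assumed to satisfy

$$\alpha_k\to0,\qquad1\le\alpha_k/\alpha_{k+1}\le\hat C. \tag{13}$$

Put $t_k=\alpha_k^{1/(r-1)}$ and

$$\psi(t)=\min_{v\in X}\big\{t^s\|v\|^s+t\|z^\dagger-Tv\|^\sigma\big\},\qquad\mathcal E_k=\psi(t_k)+D(x_0)\Big(\frac{t_k}{t_0}\Big)^s+\frac{\delta^\sigma}{t_k^{\sigma-1}}.$$

For $\tau>0$ and $\delta\le t_0/\tau$, let $\bar k=\max\{k:t_k\ge\tau\delta\}$.

**Theorem 1.** *Let $p\ge s$ and $r\ge\sigma$, and assume (11)–(13). There is $\varepsilon>0$, depending only on the spaces and on $p,r,\alpha_0,\hat C,L,\rho,\|T\|$, such that for $\|z^\dagger\|\le\varepsilon$ and $\tau\ge1/\varepsilon$ the iterates (3) satisfy*

$$D(x_{k+1})\le23c_1\mathcal E_k\qquad(0\le k\le\bar k). \tag{14}$$

*Moreover, as $\delta\to0$:*

*(i) $\min_{k\le\bar k}\mathcal E_k=o(\delta)$.*

*(ii) Suppose that, for some $\mu\in(0,1]$ and some $\beta>0$ of any size,*

$$|\langle h,z^\dagger\rangle|\le\beta\|h\|^{1-\mu}\|T^*h\|^\mu\qquad(h\in Y^*). \tag{15}$$

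*Put $\gamma=\frac{\mu(s-1)}{\sigma\mu+s(1-\mu)}$ and $k_*=\max\{k:t_k\ge\delta^{1/(1+\gamma)}\}$. Then $k_*\le\bar k$ for small $\delta$, and*

$$D(x_{k_*+1})\le23c_1\mathcal E_{k_*}=O\Big(\delta^{\frac{s(1+(\sigma-1)\mu)}{s+(\sigma-1)\mu}}\Big). \tag{16}$$

**Remark 2.** In spaces that are smooth of power type, part (i) improves the bound $O(\delta)$ of [11] without any further source condition. In part (ii) the order is $\nu=1+\mu$, and the exponent always exceeds one. It equals $2\nu/(\nu+1)$ for $s=\sigma=2$, and $2\kappa(\nu)$ under (6) with $\sigma=2$. For $\mu=1$ it equals $s\sigma/(s+\sigma-1)$, the exponent known for Tikhonov regularization [4, 15].

**Proof.** Put $Q=\hat C^{1/(r-1)}$ and $K=23c_1Q^s$. The function $\psi$ is nondecreasing and $\psi(Qt)\le Q^s\psi(t)$. Hence $\mathcal E_k\le Q^s\mathcal E_{k+1}$. Taking $v=0$ in $\psi$ gives

$$\mathcal E_k\le\eta t_k\le\eta t_0\quad(k\le\bar k),\qquad\eta:=\|z^\dagger\|^\sigma+D(x_0)/t_0+\tau^{-\sigma}.$$

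Since $D(x_0)=(1-\frac1p)\|x^\dagger-x_0\|^p$ and $\|x^\dagger-x_0\|^{p-1}\le\|T\|\|z^\dagger\|^{r-1}$, the number $\eta$ tends to zero with $\varepsilon$. Choose $\varepsilon\le1$ so small that $\|x^\dagger-x_0\|\le1$ and

$$K\eta t_0<\rho^s,\qquad3\eta^{1/\sigma}\le1,\qquad3KL\eta^{1-1/\sigma}\le1,\qquad LK^{1/2}\|z^\dagger\|^{r-1}\le1. \tag{17}$$

We show that $D(x_k)\le K\mathcal E_k$ implies (14) for the same $k\le\bar k$. This proves (14) by induction, because $D(x_0)\le\mathcal E_0$ and $23c_1\mathcal E_k\le K\mathcal E_{k+1}$.

By (17), $x_k$ lies in the convex set $\mathcal B$. Put

$$g_k=y^\delta-F(x_k)-T_k(x^\dagger-x_k).$$

Then

$$g_k=(y^\delta-y)-\big[F(x_k)-F(x^\dagger)-T(x_k-x^\dagger)\big]+(T_k-T)(x_k-x^\dagger). \tag{18}$$

On the segment from $x^\dagger$ to $x_k$ we have $D\le D(x_k)$. So (11) and the mean value inequality give $\|g_k\|\le\delta+2KL\mathcal E_k$.

Let $v$ attain $\psi(t_k)$, and put $\bar x=x^\dagger-t_kv$ and $a=(\mathcal E_k/t_k)^{1/\sigma}\le\eta^{1/\sigma}$. Then

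$$\|\bar x-x^\dagger\|^s\le\mathcal E_k,\qquad\|z^\dagger-Tv\|\le a,\qquad\delta/t_k\le a.$$

By (4) and (17), $D(\bar x)\le c_1\mathcal E_k$ and $\bar x\in\mathcal B$.

After division by $\alpha_k$, the functional in (3) is $G(x-x_0)$ from lemma 1, with $A=T_k$, $t=t_k$ and $\tilde y=y^\delta-F(x_k)+T_k(x_k-x_0)$. The element $\bar z=z(\bar x-x_0)$ satisfies

$$\bar z-z^\dagger=Tv-z^\dagger+t_k^{-1}\big(g_k-(T_k-T)(\bar x-x^\dagger)\big).$$

Thus $\|\bar z-z^\dagger\|\le2a+3KLa^\sigma\le3a\le1$. Inequality (4) in $Y$ yields $t_k\Delta_r(\bar z,z^\dagger)\le9c_1\mathcal E_k$.

Let $x\in\mathcal B$ satisfy $G(x-x_0)\le G(\bar x-x_0)$. Apply lemma 1 with $u=x^\dagger-x_0$, so that $\xi=(T-T_k)^*J_rz^\dagger$. By (11) and (17),

$$\begin{aligned}D(x)&\le10c_1\mathcal E_k+L\|z^\dagger\|^{r-1}(K\mathcal E_k)^{1/2}\big((c_1\mathcal E_k)^{1/2}+D(x)^{1/2}\big)\\&\le11c_1\mathcal E_k+\tfrac12\mathcal E_k+\tfrac12D(x).\end{aligned}$$

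Hence $D(x)\le23c_1\mathcal E_k<\rho$. By convexity, $G(x-x_0)\le G(\bar x-x_0)$ on the whole segment from $\bar x$ to $x_{k+1}$. If $x_{k+1}\notin\mathcal B$, this segment would contain a point with $D(x)=\rho$, a contradiction. So we may take $x=x_{k+1}$, and (14) follows.

For (i), note that $\limsup_{t\to0}\psi(t)/t\le\|z^\dagger-Tv\|^\sigma$ for each $v$. Thus $\psi(t)=o(t)$ by (12). Given $\Lambda\ge\tau$, take the last $k$ with $t_k\ge\Lambda\delta$. Then $t_k\le Q\Lambda\delta$, so $\limsup_{\delta\to0}\mathcal E_k/\delta\le\Lambda^{1-\sigma}$. Now let $\Lambda\to\infty$.

For (ii), proposition 1 with $\lambda=t^{\gamma/\mu}$ gives

$$\psi(t)\le\beta^st^s\lambda^{s(\mu-1)}+\beta^\sigma t\lambda^{\sigma\mu}=(\beta^s+\beta^\sigma)t^{1+\sigma\gamma}.$$

Since $1+\sigma\gamma\le s$, we have $\mathcal E_k=O(t_k^{1+\sigma\gamma}+\delta^\sigma t_k^{1-\sigma})$. As $\gamma>0$, we have $k_*\le\bar k$ for small $\delta$. Finally $\mathcal E_{k_*}=O(\delta^{(1+\sigma\gamma)/(1+\gamma)})$, which is (16). □

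The method (3) saturates at $\nu=2$ already for linear equations in Hilbert spaces with $p=r=2$. The preceding proof suggests a remedy. For $p=r=2$ the comparison point is essentially $x^\dagger-\alpha_ku_2$, so an estimate of $u_2$ can be used to reduce its displacement. The element $u_2$ solves $Tu_2=Ju_1$, and the scaled residual of the Newton step approximates $Ju_1$. Estimating $u_2$ is therefore another regularization problem for $T$. It can be corrected in turn by an estimate of $u_4$, and so on.

Let $\nu=n+\mu>1$, $\varepsilon\in(0,1/2]$ and $\lambda_k=2^{-k}$. Define

$$b_{n+1,k}=\lambda_k^{\mu-1},\qquad b_{n,k}=\varepsilon\lambda_k^\mu,\qquad b_{j-1,k}^{\theta_{j-1}}=\varepsilon\frac{b_{j,k}^2}{b_{j+1,k}}\quad(j=n,\dots,1), \tag{19}$$

$$\alpha_{j,k}=\frac{b_{j,k}^2}{b_{j+1,k}^2},\qquad\delta_k=\varepsilon\frac{b_{0,k}^2}{b_{1,k}},\qquad k_*=\min\{k\ge0:\delta_k<\delta\}. \tag{20}$$

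The *corrected IRGNM of order $\nu$* has variables $v_{j,k}\in X$ for even $j\le n$, and its iterates are $x_k=x_0+v_{0,k}$. We set $v_{j,0}=0$, and $v_{j,k}=0$ whenever $j>n$. Step $k$ starts from $z_0=y^\delta-F(x_k)+T_kv_{0,k}$ and computes, for the even $j\le n$ in increasing order,

$$\begin{aligned}\tilde y_j&=z_j+\alpha_{j,k}T_kv_{j+2,k},\\v_{j,k+1}&=\operatorname*{argmin}_v\ \|T_kv-\tilde y_j\|^2+\alpha_{j,k}\|v\|^2,\\z_{j+2}&=(\tilde y_j-T_kv_{j,k+1})/\alpha_{j,k}.\end{aligned} \tag{21}$$

The minimum is taken over $\mathcal D(F)-x_0$ for $j=0$ and over $X$ otherwise. The only nonlinearity condition is now

$$\|F'(x)-T\|\le L\|x-x^\dagger\|\qquad(\|x-x^\dagger\|\le\rho). \tag{22}$$

**Theorem 2.** *Assume (6) and (22). Let $\bar\nu\ge2$ be an integer and $M\ge\max\{1,\|T\|\}$. Let $\varepsilon>0$ be sufficiently small, depending only on the spaces and on $\bar\nu,L,\rho$. Then there are $\beta_0,C_*>0$, depending only on $\varepsilon,\bar\nu,s,q,M$, with the following property. If $1<\nu\le\bar\nu$, $x^\dagger$ satisfies $\mathrm S(\nu,\beta_0)$ and $0<\delta\le1$, then the corrected IRGNM of order $\nu$ satisfies*

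$$\|x_{k_*}-x^\dagger\|\le C_*\delta^{\kappa(\nu)},\qquad k_*\le\lceil\log_2(1/\delta)\rceil. \tag{23}$$

**Remark 3.** Each step uses one linearization and $\lceil\nu/2\rceil$ convex problems of the type (3). For $\nu\le2$ the method is (3) itself. Shifting the data by a multiplier estimate is the idea behind augmented Lagrangian and Bregman iterations [16, 19]. In (21) that estimate is first regularized, recursively. The use of one small constant to separate neighbouring levels in (19) is borrowed from the choice of weights in hypocoercivity estimates [20].

**Proof.** Downward induction in (19) gives $b_{j,k}=b_{j,0}\lambda_k^{e_j}$, with $b_{j,0}$ independent of $\mu$, and

$$b_{j,k}\le\varepsilon,\qquad b_{j,k}\le\varepsilon b_{j+1,k},\qquad b_{j,k}\le b_{j,k}^{\theta_j}\qquad(0\le j\le n). \tag{24}$$

Indeed, (24) is clear for $j=n$, and if it holds for $j$, then $b_{j-1,k}^{\theta_{j-1}}\le\varepsilon^2b_{j,k}<1$.

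Assume $\varepsilon\le\rho$. Choose $\beta_0\le\varepsilon^2$ such that $\beta_0M^{\bar\nu}\le b_{0,0}$ for each $n=1,\dots,\bar\nu-1$. By remark 1(c),

$$\|u_j\|\le b_{0,0}\le b_{j,0}\le\varepsilon\qquad(0\le j\le n). \tag{25}$$

We prove by induction on $k\le k_*$ that

$$\|v_{j,k}-u_j\|\le b_{j,k}\qquad(j\le n,\ j\text{ even}). \tag{26}$$

For $k=0$ this is (25). Let it hold for some $k<k_*$, so that $\delta\le\delta_k$. Write $b_j=b_{j,k}$, $\alpha_j=\alpha_{j,k}$ and $A=T_k$. Then $\|A-T\|\le Lb_0$. Below, $C$ denotes constants that depend only on the spaces, $L$ and $\bar\nu$, and not on $\varepsilon$, $k$ or $\mu$.

*Step 1: the source condition for $A$.* Proposition 1 with $\lambda=\lambda_k$ provides $u_{n+1}\in Z_{n+1}$ with

$$\|u_{n+1}\|\le\varepsilon b_{n+1},\qquad\|Ju_n-S_nu_{n+1}\|\le\varepsilon b_n. \tag{27}$$

Let $A_l=A^*$ for even $l$ and $A_l=A$ for odd $l$. Then

$$\|Ju_l-A_lu_{l+1}\|\le(1+L)\varepsilon b_l\qquad(0\le l\le n). \tag{28}$$

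For $l<n$ this follows from (7), (25) and $b_0\le b_l$. For $l=n$ it follows from (27) and $b_0b_{n+1}\le b_{n-1}^{\theta_{n-1}}b_{n+1}=\varepsilon b_n^2\le b_n$.

*Step 2: the data at level zero.* We shall show successively, for the even $j\le n$, that

$$\|z_j-Au_j\|\le C\varepsilon\frac{b_j^2}{b_{j+1}}=C\varepsilon\alpha_jb_{j+1}. \tag{29}$$

For $j=0$ we have $z_0-Au_0=g_k$, and (18) and (22) give $\|g_k\|\le\delta_k+2Lb_0^2$. Since $n\ge1$, we have $b_1\le\varepsilon$. So (29) holds with $C=1+2L$.

*Step 3: one level of (21).* Assume (29) for some even $j\le n$. Put

$$\bar v=u_j+\alpha_j(v_{j+2,k}-u_{j+2})\quad\text{if }j<n,\qquad\bar v=u_n\quad\text{if }j=n.$$

For $j<n$ we have $\|v_{j+2,k}-u_{j+2}\|\le b_{j+2}$, by (26) if $j+2\le n$ and by (27) if $j+2=n+1$. Also, $\alpha_jb_{j+2}=\varepsilon b_j^{2-\theta_j}$ by (19). In both cases, therefore,

$$\|\bar v-u_j\|\le\varepsilon b_j^{2/s}\le\varepsilon b_j. \tag{30}$$

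In particular, $\bar v$ is admissible for $j=0$.

Let $\bar z=(\tilde y_j-A\bar v)/\alpha_j$. Then

$$\bar z-Ju_{j+1}=\frac{z_j-Au_j}{\alpha_j}+\begin{cases}Au_{j+2}-Ju_{j+1},&j<n,\\-Ju_{n+1},&j=n.\end{cases}$$

By (27)–(29), $\|\bar z-Ju_{j+1}\|\le C\varepsilon b_{j+1}$. Since $Y$ is 2-smooth, the global form of (4) gives $\alpha_j\Delta_2(\bar z,Ju_{j+1})\le C\varepsilon^2b_j^2$. By (4), (25) and (30), $\Delta_2(\bar v,u_j)\le C\varepsilon^sb_j^2$.

Apply lemma 1 with $p=r=2$, $t=\alpha_j$, $u=u_j$ and $z^\dagger=Ju_{j+1}$. Here $\xi=Ju_j-A^*u_{j+1}$ is bounded by (28). We obtain

$$\Delta_2(v_{j,k+1},u_j)+\alpha_j\Delta_2(z_{j+2},Ju_{j+1})\le C\varepsilon b_j^2+C\varepsilon b_j\|v_{j,k+1}-u_j\|.$$

As $X$ is 2-convex, the global form of (5) and Young's inequality yield

$$\|v_{j,k+1}-u_j\|^2\le C\varepsilon b_j^2,\qquad\Delta_2(z_{j+2},Ju_{j+1})\le C\varepsilon b_{j+1}^2. \tag{31}$$

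*Step 4: the data at the next level.* Let $j+2\le n$, so that $Ju_{j+1}=Tu_{j+2}$. For small $\varepsilon$, the second quantity in (31) is at most $1/2$. Since $\Delta_2(z,z')\ge\frac12(\|z\|-\|z'\|)^2$ and $\|u_{j+1}\|\le1$, we get $\|z_{j+2}\|\le2$. Inequality (5) in the $q$-convex space $Y$ now applies. Together with (24), (25) and (19) it gives

$$\|z_{j+2}-Au_{j+2}\|\le Cb_{j+1}^{2/q}+Lb_0\le Cb_{j+1}^{\theta_{j+1}}=C\varepsilon\frac{b_{j+2}^2}{b_{j+3}}.$$

This is (29) for $j+2$. Hence (31) holds for all even $j\le n$.

*Step 5: conclusion.* We have $b_{j,k+1}=2^{-e_j}b_{j,k}$, and $e_j$ is bounded in terms of $\bar\nu,s,q$. For sufficiently small $\varepsilon$, the first inequality in (31) therefore gives (26) for $k+1$.

Finally, $\delta_k=\delta_0\lambda_k^{2e_0-e_1}$ with $\delta_0<1$ and $2e_0-e_1\ge1$. This gives the bound on $k_*$, and

$$\|x_{k_*}-x^\dagger\|\le b_{0,k_*}=b_{0,0}(\delta_{k_*}/\delta_0)^{\kappa(\nu)}\le\frac{b_{0,0}}{\delta_0}\,\delta^{\kappa(\nu)}.$$

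Take for $C_*$ the maximum of $b_{0,0}/\delta_0$ over $n=1,\dots,\bar\nu-1$. □

## 4. Convergence rates with *a posteriori* parameter choice

The order need not be known if one uses Lepskii's balancing principle. See [12] for the principle and [1, 6] for its use with Newton methods.

For the method (3), put $N_k=\delta^\sigma t_k^{1-\sigma}$, fix $\Lambda>0$, and let

$$\hat k=\min\big\{k\le\bar k:\ \|x_{k+1}-x_{l+1}\|^p\le\Lambda N_l\ \text{ for all }k<l\le\bar k\big\}. \tag{32}$$

For the corrected method we balance over the order. Let $\delta<1$, $N=\lceil\ln(1/\delta)\rceil$ and $\Gamma=\{1+i/N:1\le i\le(\bar\nu-1)N\}$. For $\nu'\in\Gamma$, let $x^{(\nu')}$ be the final iterate of the method of order $\nu'$. Put

$$\hat\nu=\max\big\{\nu'\in\Gamma:\ \|x^{(\nu')}-x^{(\nu'')}\|\le2C_*\delta^{\kappa(\nu'')}\ \text{ for all }\nu''\in\Gamma,\ \nu''<\nu'\big\}. \tag{33}$$

The constant $C_*$ is computable from (19) and (20). The rule needs $O(\ln^2(1/\delta))$ Newton steps in total.

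**Theorem 3.** *(i) Under the assumptions for (14), let $X$ be $p$-convex. Put $C_2=23c_1/c_2$ and let $\Lambda\ge2^{p+1}C_2$. Then*

$$\|x_{\hat k+1}-x^\dagger\|^p\le C\min_{k\le\bar k}\mathcal E_k,$$

*where $C$ depends only on $\Lambda,p,r,\hat C$. In particular, the left-hand side is $o(\delta)$, and under (15) it has the order stated in (16).*

*(ii) Assume (6) and (22), and take $\bar\nu,M,\varepsilon,\beta_0,C_*$ as in theorem 2. Let $x^\dagger$ satisfy $\mathrm S(\nu,\beta_0M^{-\bar\nu})$ for some $\nu\in(1,\bar\nu]$. If $N\ge1/(\nu-1)$, then*

$$\|x^{(\hat\nu)}-x^\dagger\|\le9C_*\delta^{\kappa(\nu)}.$$

**Proof.** (i) The sequence $N_k$ is nondecreasing, $\phi_k:=\mathcal E_k-N_k$ is nonincreasing, and $\|x_{k+1}-x^\dagger\|^p\le C_2\mathcal E_k$ by (5) and (14). Let $m$ be the first $k\le\bar k$ with $\phi_k\le N_k$, and $m=\bar k$ if there is none.

For $m<l\le\bar k$, both $\mathcal E_m$ and $\mathcal E_l$ are at most $2N_l$. So $m$ passes the test in (32), and $\hat k\le m$. Therefore

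$$\|x_{\hat k+1}-x^\dagger\|\le(\Lambda N_m)^{1/p}+(C_2\mathcal E_m)^{1/p}\le2(\Lambda\mathcal E_m)^{1/p}.$$

For $m<k\le\bar k$ we have $\mathcal E_m\le2N_m\le2\mathcal E_k$. For $k<m$ we have $\phi_m\le\phi_k$ and $N_m\le QN_{m-1}\le Q\phi_{m-1}\le Q\phi_k$, with $Q=\hat C^{1/(r-1)}$. Hence $\mathcal E_m\le(1+Q)\min_{k\le\bar k}\mathcal E_k$.

(ii) Let $\nu^\circ$ be the largest point of $\Gamma$ not exceeding $\nu$. By remark 1(c), the estimate (23) holds for every order $\nu'\le\nu^\circ$ in $\Gamma$. As $\kappa$ is increasing, $\nu^\circ$ passes the test in (33). Thus $\hat\nu\ge\nu^\circ$ and $\|x^{(\hat\nu)}-x^\dagger\|\le3C_*\delta^{\kappa(\nu^\circ)}$. By remark 1(a), $\kappa(\nu^\circ)\ge\kappa(\nu)-1/N$. Since $\delta^{-1/N}<3$, the claim follows. □

## 5. Two examples

The first example shows that the exponent (10) is optimal for sequence spaces. We take $F=T$ linear, $\mathcal D(F)=X$ and $x_0=0$, so that (22) holds with $L=0$.

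**Theorem 4.** *Let $X=\ell^P$ and $Y=\ell^R$ with $1<P\le2\le R<\infty$, and put $s=P$, $q=R$. Let $\nu>1$. Assume $P<2$ if $\nu>2$, and also $R>2$ if $\nu>3$. Then there is a bounded linear operator $T:X\to Y$ with the following property. For every $\beta>0$ there is $c>0$ such that, for all small $\delta$, two elements $x,\tilde x$ satisfy $\mathrm S(\nu,\beta)$ and*

$$\|Tx-T\tilde x\|\le\delta,\qquad\|x-\tilde x\|\ge2c\,\delta^{\kappa(\nu)}.$$

*Consequently, every reconstruction method has worst case error at least $c\,\delta^{\kappa(\nu)}$ under $\mathrm S(\nu,\beta)$ and (2).*

**Proof.** For each $\lambda\in(0,1]$ we construct a symmetric matrix and a chain of source elements. The matrix commutes with a reflection, and the second solution is the mirror image of the first. Constants in $\lesssim$ and $\asymp$ do not depend on $\lambda$.

*Step 1: the chain.* Let $s_j=P$ for even $j$ and $s_j=R/(R-1)$ for odd $j$, so that $\theta_j=2(s_j-1)/s_j$. Let $\varphi_j$ act on each coordinate by $t\mapsto|t|^{s_j-1}\operatorname{sgn}t$. Define vectors in $\mathbb R^2$ by

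$$a_j=(2,1),\quad a_j'=(1,-2^{s_j-1})\quad(2\le j\le n),\qquad a_j=a_j'=(1,0)\quad(j=0,1,n+1).$$

The assumptions give $s_j<2$ for $2\le j\le n$. For these $j$,

$$\varphi_j(a_j)\cdot a_j'=0,\qquad\varphi_j(a_j')\cdot a_j=2-2^{(s_j-1)^2}>0. \tag{34}$$

The product $\varphi_j(a_j')\cdot a_j$ is also positive for $j=n+1$.

We work in the Euclidean space $B_0\oplus\dots\oplus B_{n+1}$, with $B_j=\mathbb R^2\otimes\mathbb R^3$ and norm $|\cdot|$. Let $\iota$ exchange the last two coordinates of each factor $\mathbb R^3$, and put $\Pi_\pm=(I\pm\iota)/2$. Set $U_j=V_j+W_j$, where $W_n=W_{n+1}=0$ and

$$\begin{aligned}V_j&=a_j\otimes(1,\,1+\lambda^{e_j},\,1-\lambda^{e_j})\in B_j&&(0\le j\le n+1),\\W_j&=a_{j+2}'\otimes(\zeta_j^+,\,\zeta_j^-,\,-\zeta_j^-)\in B_{j+2}&&(0\le j<n).\end{aligned}$$

The numbers $\zeta_j^\pm>0$ will be chosen shortly.

Fix a sign and suppress it in the notation. Put $\omega_j=1$ for the sign $+$ and $\omega_j=\lambda^{e_j}$ for the sign $-$. Define

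$$f_j=\Pi V_j,\quad f_j^*=\Pi\varphi_j(V_j),\quad g_j=\Pi W_j,\quad g_j^*=\Pi\varphi_j(W_j),\quad d_j=f_j^*\cdot f_j,\quad d_j'=g_j^*\cdot g_j.$$

We have $\varphi_j(a\otimes b)=\varphi_j(a)\otimes\varphi_j(b)$, and $(1+t)^{s_j-1}-(1-t)^{s_j-1}\asymp t$ on $(0,1]$. Hence

$$|f_j|\asymp\omega_j\quad(j\le n+1),\qquad|f_j^*|\asymp\omega_j,\quad d_j\asymp\omega_j^2\quad(j\le n).$$

By (34),

$$f_j^*\cdot g_{j-2}=0\qquad(2\le j\le n). \tag{35}$$

For $j<n$, the number $d_j'$ is a fixed positive multiple of $\zeta_j^{s_j}$, and $g_j^*\cdot f_{j+2}$ is a fixed positive multiple of $\zeta_j^{s_j-1}\omega_{j+2}$. Starting from $d_n'=0$, we can therefore determine $\zeta_{n-1},\dots,\zeta_0$ successively from

$$g_{j-1}^*\cdot f_{j+1}=d_j+d_j'\qquad(j=n,\dots,1). \tag{36}$$

If $d_j'\lesssim\omega_j^2$, then (36) and (9) give

$$|g_{j-1}^*|\asymp\zeta_{j-1}^{s_{j-1}-1}\asymp\omega_j^2/\omega_{j+1}=\omega_{j-1}^{\theta_{j-1}},\qquad d_{j-1}'\asymp\omega_{j-1}^2.$$

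By downward induction, these relations hold for all $1\le j\le n$. In particular, $|U_j|\asymp1$ for $j\le n$.

*Step 2: the matrix.* Define $w_j\in B_j$ by

$$w_1=\frac{d_0}{d_1}f_1^*,\qquad w_j=g_{j-2}^*-\frac{d_{j-1}'}{d_j}f_j^*\quad(2\le j\le n),\qquad w_{n+1}=g_{n-1}^*.$$

Then $|w_j|\lesssim\omega_{j-1}^2/\omega_j$. By (35) and (36),

$$w_j\cdot f_j=d_{j-1}\quad(1\le j\le n+1),\qquad w_j\cdot g_{j-2}=d_{j-2}'\quad(2\le j\le n+1).$$

For each sign put

$$H_\pm=\sum_{j=0}^n\frac{f_j^*w_{j+1}^\top+w_{j+1}(f_j^*)^\top}{d_j}.$$

Its norm is $\lesssim\sum_j\omega_j/\omega_{j+1}\lesssim1$, and it vanishes on the range of $\Pi_\mp$. The symmetric matrix $H=H_++H_-$ commutes with $\iota$ and exchanges the blocks of even and odd index.

For either sign, the identities above and (35) give

$$\begin{aligned}&Hf_0=w_1,\qquad Hf_j=f_{j-1}^*+w_{j+1}\quad(1\le j\le n),\qquad Hf_{n+1}=f_n^*,\\&Hg_j=\frac{d_j'}{d_{j+1}}f_{j+1}^*\quad(0\le j<n).\end{aligned}$$

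Hence $H(f_{j+1}+g_{j+1})=f_j^*+g_j^*$ for $0\le j\le n$, and $|H(f_0+g_0)|\lesssim\omega_0^2/\omega_1$. Adding the first relation over both signs yields

$$\varphi_j(U_j)=HU_{j+1}\qquad(0\le j\le n). \tag{37}$$

The sign $-$ yields

$$|U_0-\iota U_0|\gtrsim\lambda^{e_0},\qquad|H(U_0-\iota U_0)|\lesssim\lambda^{2e_0-e_1}. \tag{38}$$

For every vector $h$ and either sign, $f_n^*=Hf_{n+1}$ implies $|f_n^*\cdot h|\lesssim\min\{\omega_n|h|,\omega_{n+1}|Hh|\}$. Since $\omega_n^{1-\mu}\omega_{n+1}^\mu=1$, we obtain

$$|\varphi_n(U_n)\cdot h|\lesssim|h|^{1-\mu}|Hh|^\mu. \tag{39}$$

Relations (37) and (39) also hold for the chain $\iota U_j$.

*Step 3: the operator.* Restrict $H$ to the even blocks, and let $T$ be the direct sum of these restrictions over $\lambda=2^{-i}$, $i\ge0$. The summands have fixed size and uniformly bounded norms, and $P\le R$. So $T:\ell^P\to\ell^R$ is bounded. On each summand, $T^*$ is the restriction of $H$ to the odd blocks.

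Fix a dyadic $\lambda$ and regard $U_j$ as an element of $Z_j=\ell^{s_j}$. There $JU_j=\|U_j\|^{2-s_j}\varphi_j(U_j)$. Put $u_j=\chi_jU_j$, where $\chi_0>0$ and $\chi_{j+1}=\chi_j\|U_j\|^{2-s_j}$. Then $\chi_j\asymp\chi_0$, and (37) becomes (7). If $\chi_0$ is a sufficiently small multiple of $\beta$, independent of $\lambda$, then (39) gives (8). The same factors work for $\iota U_j$. Thus $x=u_0$ and $\tilde x=\iota u_0$ satisfy $\mathrm S(\nu,\beta)$.

By (38), $\|Tx-T\tilde x\|\le C\lambda^{2e_0-e_1}$ and $\|x-\tilde x\|\gtrsim\lambda^{e_0}$. Take the largest dyadic $\lambda$ with $C\lambda^{2e_0-e_1}\le\delta$. For small $\delta$ this gives $\lambda^{e_0}\asymp\delta^{\kappa(\nu)}$. The datum $y^\delta=Tx$ is admissible for both solutions, so any method errs by at least $\|x-\tilde x\|/2$ for one of them. □

The second example is the potential problem from [11, section 5]. The coefficient $c$ is sought from the solution $u=F(c)$ of

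$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

where $\Omega\subset\mathbb R^d$, $d\le3$, is smooth and bounded. Take

$$X=L^P(\Omega),\quad\max\{1,d/2\}<P\le2,\qquad Y=L^R(\Omega),\quad2\le R<\infty,$$

and let $f\in L^P(\Omega)$ and $0\le c^\dagger\in L^\infty(\Omega)$.

The space $W=W^{2,P}(\Omega)\cap W_0^{1,P}(\Omega)$ embeds into $L^\infty(\Omega)$. So $c\mapsto-\Delta+c$ is affine and continuous from $X$ to $\mathcal L(W,L^P(\Omega))$. Its value at $c^\dagger$ is an isomorphism [3, theorem 9.15]. By the Neumann series, $F$ has a Lipschitz continuous derivative on a small closed ball around $c^\dagger$, which we take as $\mathcal D(F)$. Thus (6) and (22) hold, and by (5) so does (11) with $p=2$.

Theorems 1–3 therefore apply whenever $c^\dagger-c_0$ satisfies their source conditions, including smallness. For $d=2$, $P=3/2$ and $R=3$, the error in $L^{3/2}(\Omega)$ is $O(\delta^{3/5})$ for $\nu=2$ and $O(\delta^{5/8})$ for $\nu=3$. The best rate provided by [11] is $O(\delta^{1/2})$.

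## 6. Conclusions and remarks

Under a Lipschitz condition and for small source elements, the IRGNM attains enhanced rates for $1<\nu\le2$ in spaces that are smooth of power type. Under (6), the corrected method attains the exponent $\kappa(\nu)$ for every $\nu>1$. For $\ell^P$ and $\ell^R$ with $P<2<R$, this is the exact exponent under $\mathrm S(\nu,\beta)$ in the worst case over operators. By remark 1(a) it stays bounded away from one as $\nu\to\infty$. On these source sets, the geometry of the spaces therefore causes a saturation that no method can avoid.

Particular operators may allow faster rates than the one in theorem 4. We have not proved optimality for $P=2<R$ and $\nu>2$, or for $P<2=R$ and $\nu>3$. Orders above two remain open outside (6), for instance for $X=L^P$ with $P>2$. The constants $\varepsilon$ and $\beta_0$ were chosen to keep the proof short and have not been optimized.
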